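\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}

\newcommand{\mC}{\mathbb{C}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mA}{\mathbb{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
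\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Aperiodic transients]
{Algebraic characterization of controllability of spatially periodic
behaviours by aperiodic transients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{linear systems with constant coefficients, behaviours,
spatially periodic distributions, exact and approximate
controllability, small divisors, Artin approximation}

\begin{abstract}
We determine when two spatially periodic distributional solutions
$w_1,w_2$ of a linear constant coefficient system $M(\partial)w=0$ can
be joined in time by a solution that need not be periodic, but grows
at most exponentially in space. There is a polynomial matrix $Q$,
depending only on $M$, such that this is possible if and only if
$Q(\partial)w_1=Q(\partial)w_2$. The criterion is the same for exact
and for uniformly approximate control, for every control time, and for
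all period lattices, which may differ for $w_1$ and $w_2$. When it
holds, polynomial growth of an order depending only on $M$ is enough.
In particular, small divisors, which can rule out every periodic
transition, never rule out an aperiodic one.
\end{abstract}

\maketitle

\section{Introduction}

Put $S:=\mC[\xi_1,\dots,\xi_d]$ and $R:=S[\tau]$, and let
$M\in R^{m\times n}$. Reading $\xi_j$ as $\partial/\partial x_j$ and
$\tau$ as $\partial/\partial t$, we obtain the system
\begin{equation}\label{eq_system}
M(\partial)w:=M\left(\frac{\partial}{\partial x_1},\dots,
\frac{\partial}{\partial x_d},\frac{\partial}{\partial t}\right)w=0
\end{equation}
in the variables $(\bx,t)\in\mR^d\times\mR$. In the language of
Willems \cite{PolWil}, its solutions are \emph{trajectories}, and the
trajectories lying in a given space form a \emph{behaviour}.

\begin{definition}[Spatially periodic behaviour]
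Let $\mA=\{\mathbf{a}_1,\dots,\mathbf{a}_d\}$ be a basis of $\mR^d$.
We write $\fB_\mA(M)$ for the set of solutions
$w\in(\calD'(\mR^{d+1}))^n$ of \eqref{eq_system} that are invariant
under the translations $\bx\mapsto\bx+\mathbf{a}_j$, $1\le j\le d$.
Their spatial frequencies lie in $A^{-1}\mZ^d$, where $A$ is the matrix
with rows $\mathbf{a}_j^\top$.
\end{definition}

Sasane \cite{Sas1,Sas2} studied when the past of any trajectory in
$\fB_\mA(M)$ can be joined to the future of any other, either exactly
or with a uniformly small error. In those articles the joining
trajectory must have the same periods as the two given ones. This is a
real restriction. For the continuity equation
$\partial_t\rho+\operatorname{div}\mathbf{j}=0$, a periodic solution
cannot change the mean of $\rho$. But the solution
\begin{equation}\label{eq_continuity}
\rho=\theta(t),\qquad \mathbf{j}=-\theta'(t)\,\bx/d,
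\end{equation}
with $\theta$ a smooth step function, does change it, and is periodic
before and after the step. So it is natural to ask:
\begin{quote}
\emph{Which periodic trajectories can be joined, if periodicity may be
given up during the transition?}
\end{quote}
We keep a bound on the growth in space, since without one even the
heat equation has nonzero solutions with zero past \cite{Tyc}.

The aim of this article is to answer the question, for all $M$ and
$d$, when the growth is at most exponential.
Theorem~\ref{thm_pairs} treats a given pair of trajectories, and
Theorem~\ref{thm_behaviour} treats a whole behaviour.

\subsection{Transients and approximate transients}

The following are the two patching conditions of \cite{Sas2}, without
the requirement that $w$ be periodic.

\begin{definition}[Transient; $\epsilon$-transient]
Let $w,w_1,w_2\in(\calD'(\mR^{d+1}))^n$ be solutions of
\eqref{eq_system}, let $T>0$, and suppose that $w=w_1$ for $t<0$.
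\begin{enumerate}
\item $w$ is a \emph{transient from $w_1$ to $w_2$ in time $T$} if
$w=w_2$ for $t>T$.
\item $w$ is an \emph{$\epsilon$-transient from $w_1$ to $w_2$ in time
$T$} if the restriction of $w-w_2$ to $\mR^d\times(T,\infty)$ is a
function of $L^\infty$-norm less than $\epsilon$.
\end{enumerate}
\end{definition}

Our first result describes the pairs that can be joined.

\begin{theorem}\label{thm_pairs}
For each $M\in R^{m\times n}$ there are a matrix $Q$ over $R$ with $n$
columns and an integer $\kappa\ge0$ with the following property. For
all bases $\mA_1,\mA_2$ of $\mR^d$, all $w_1\in\fB_{\mA_1}(M)$ and
$w_2\in\fB_{\mA_2}(M)$, and all $T>0$, these statements are equivalent:
\begin{enumerate}
\item For every $\epsilon>0$ there is an $\epsilon$-transient of
exponential growth from $w_1$ to $w_2$ in time $T$.
\item There is a transient of exponential growth from $w_1$ to $w_2$
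in time $T$.
\item There is a transient with growth of order $\kappa$ from $w_1$ to
$w_2$ in time $T$.
\item $Q(\partial)w_1=Q(\partial)w_2$.
\end{enumerate}
If they hold and $w_1,w_2$ are smooth, then the transient in
\textup{(3)} can be chosen smooth, with each derivative
$O((1+|\bx|)^\kappa)$ locally uniformly in $t$.
\end{theorem}

Growth of order $\kappa$ and exponential growth are the distributional
forms of the upper bounds $O((1+|\bx|)^\kappa)$ and $O(e^{c|\bx|})$;
see Subsection~\ref{subsec_growth}. In (1), the rate $c$ may depend on
$\epsilon$. The matrix $Q$ is described, one frequency at a time, by
the following modules.

\begin{notation}[$N$, $\fm_\zeta$, $E_j(\zeta)$]
Let $\langle M\rangle\subset R^{1\times n}$ be the row module of $M$,
and let $N:=R^{1\times n}/\langle M\rangle$. For $\zeta\in\mC^d$, let
$\fm_\zeta\subset S$ be the ideal of polynomials vanishing at $\zeta$.
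Thus
$$
N/\fm_\zeta N=\mC[\tau]^{1\times n}/\langle M(\zeta,\tau)\rangle .
$$
An element of a $\mC[\tau]$-module is a \emph{torsion element} if some
nonzero polynomial annihilates it. For $j\ge1$, we let $E_j(\zeta)$ be
the image in $N/\fm_\zeta N$ of the set of torsion elements of the
$\mC[\tau]$-module $N/\fm_\zeta^jN$.
\end{notation}

We have $E_1(\zeta)\supset E_2(\zeta)\supset\cdots$, and each term can
be computed from the Smith form of a finite matrix over $\mC[\tau]$.
We will show that this chain is constant from an index $k$ that does
not depend on $\zeta$, and that the rows of $Q(\zeta,\tau)$ generate
$E_k(\zeta)$. This gives our second result.

\begin{theorem}\label{thm_behaviour}
Let $M\in R^{m\times n}$, and let $\kappa$ be as in
Theorem~\ref{thm_pairs}. There is an integer $k\ge1$, depending only
on $M$, such that for every basis $\mA$ and every $T>0$ these
statements are equivalent:
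\begin{enumerate}
\item Any two trajectories in $\fB_\mA(M)$ are joined in time $T$ by
an $\epsilon$-transient of exponential growth, for every $\epsilon>0$.
\item Any two trajectories in $\fB_\mA(M)$ are joined in time $T$ by a
transient with growth of order $\kappa$.
\item $E_k(2\pi i\bv)=0$ for each $\bv\in A^{-1}\mZ^d$.
\item For each $\bv\in A^{-1}\mZ^d$ there is a $j\ge1$ with
$E_j(2\pi i\bv)=0$.
\end{enumerate}
\end{theorem}

The proofs do not give explicit values for $k$ or $\kappa$. No single
$\kappa$ works for all $M$ (Example~\ref{ex_liouville}), and for no
$p>1$ can $e^{c|\bx|}$ be replaced by $e^{|\bx|^p}$ for all $M$
(Example~\ref{ex_tychonoff}).

\subsection{Relation to earlier work}

The condition $E_1(2\pi i\bv)=0$ says that the rank of
$M(2\pi i\bv,\tau)$ is the same for all $\tau\in\mC$. In the arXiv
versions of \cite[Theorem~1.6]{Sas1} and \cite[Theorem~1.3]{Sas2},
this condition, for all $\bv\in A^{-1}\mZ^d$, is stated to be
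equivalent to controllability by \emph{periodic} transients. The proof
of sufficiency there multiplies each Fourier mode by a cut-off in
time, which does not preserve the equation, and
Example~\ref{ex_liouville} shows that sufficiency can fail. By
Theorem~\ref{thm_behaviour}, the condition does suffice once
polynomial growth is allowed. It is then no longer necessary
(Example~\ref{ex_continuity}). We use no result of \cite{Sas1,Sas2},
and we do not characterize controllability by periodic transients.

Liouville numbers are known to obstruct division in periodic spaces;
see Sasane and Wagner \cite{SasWag}. Napp, van der Put and Shankar
\cite[Proposition~2.1, Theorem~2.1]{NPS} enlarged spaces of periodic
functions by adjoining polynomials. They proved that this gives an
injective module for finite Fourier sums, but not for all smooth
periodic functions in two or more variables, again because of
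Liouville numbers. Accordingly, we do not construct transients mode by
mode.

If $N$ is torsion free over $R$, then trajectories are patched by
cutting off a potential, as in Pillai and Shankar \cite{PilSha}, and
Malgrange's theorem \cite{Mal} provides tempered potentials. Our
construction adapts this idea to modules that may have torsion.
Control in time without periodicity is studied in
\cite{SasThoWil,SasCam}, and for spatially tempered solutions with
$d=1$ in \cite{Sas3}. The main new steps here are to identify the
obstructions that survive for aperiodic transients, which involve
algebraic functions of $\xi$ (Example~\ref{ex_branch}), and to show
that one polynomial matrix accounts for them at all frequencies.

\subsection{Growth in the spatial directions}\label{subsec_growth}

\begin{definition}[Growth of order $s$; Exponential growth]
Let $s\ge0$. A distribution $w$ on $\mR^{d+1}$ has \emph{growth of
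order $s$} if the set
$$
\{(1+|\by|)^{-s}\,w(\cdot+\by,\cdot):\by\in\mR^d\}
$$
is bounded in $\calD'(\mR^{d+1})$. It has \emph{exponential growth} if
the same holds with $e^{-c|\by|}$ in place of $(1+|\by|)^{-s}$, for
some $c\ge0$. For vectors, these conditions apply to each component.
\end{definition}

Spatially periodic distributions have growth of order $0$. Both
conditions are preserved by differentiation and by multiplication by
smooth functions of $t$. By the Banach--Steinhaus theorem, they imply
for $\Phi\in\calD(\mR^{d+1})$ that each derivative of $w*\Phi$ is
$O((1+|\bx|)^s)$, respectively $O(e^{c|\bx|})$, locally uniformly
in~$t$.

\section{Proof of Theorem~\ref{thm_pairs}}

We first outline the argument. A torsion element of $N/\fm_\zeta N$ is
a quantity, attached to one Fourier mode, that obeys an autonomous
ordinary differential equation. An aperiodic transient may still
change it, by using the neighbouring frequencies. This turns out to be
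impossible if the quantity extends to an algebraic family of
autonomous quantities at those frequencies; we then call it liftable.
We construct a submodule $K\subset N$ that produces exactly the span
of the liftable elements at every $\zeta$, and such that $N/K$ embeds
in a module whose relations contain no time derivatives. Relations of
that kind survive a cut-off in time, and this yields the transient.

\subsection{Construction of $Q$}

\begin{definition}[Liftable element]\label{def_lift}
An element $e\in N/\fm_\zeta N$ is \emph{liftable} if there are a
polynomial $F\in S[z]$, monic in $z$, a simple root $z_0$ of
$F(\zeta,\cdot)$, and $H\in R[z]$, $X\in R[z]^{1\times n}$,
$Y\in R[z]^{1\times m}$, such that
\begin{enumerate}
\item $HX=YM$ at all points $(\xi,z,\tau)$ with $F(\xi,z)=0$;
\item the leading coefficient of $H$ as a polynomial in $\tau$ does
not vanish at $(\zeta,z_0)$;
\item the row $X(\zeta,z_0,\tau)$ represents $e$.
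\end{enumerate}
We write $z(\xi)$ for the holomorphic root of $F$ near $\zeta$ with
$z(\zeta)=z_0$, and $\Lambda(\zeta)$ for the $\mC[\tau]$-module
generated by the liftable elements.
\end{definition}

\begin{lemma}\label{lem_taylor}
$\Lambda(\zeta)\subset E_j(\zeta)$ for all $\zeta\in\mC^d$ and
$j\ge1$.
\end{lemma}

\begin{proof}
Let $e$ be liftable. In $H,X,Y$, replace $z$ by the Taylor polynomial
of order $j-1$ of $z(\xi)$ at $\zeta$. This gives $H',X',Y'$ over $R$
with $H'X'\equiv Y'M$ modulo $\fm_\zeta^j$. The polynomial
$p:=H(\zeta,z_0,\tau)\in\mC[\tau]$ is nonzero, and
$p-H'\in\fm_\zeta R$. Hence $p^j\in H'R+\fm_\zeta^jR$. So $X'$
represents a torsion element of $N/\fm_\zeta^jN$, and this element
maps to~$e$.
\end{proof}

For a submodule $K\subset N$, let $K(\zeta)$ be its image in
$N/\fm_\zeta N$. For an $S$-module $L$, let $L[\tau]:=L\otimes_SR$.
The zero set in $\mC^d$ of an ideal $\fq\subset S$ is denoted by
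$Z(\fq)$.

We will use the following consequence of Artin's approximation theorem
\cite[Theorem~1.10]{Art}. Let $\fq$ be a prime ideal of $S$. If a
finite system of polynomial equations over $S$ has a solution in the
completion of the local ring $S_\fq$, then it has one in the
henselization of $S_\fq$. The henselization is a filtered limit of
\'etale $S$-algebras, and these are locally standard \'etale
\cite[Chapters~V and~VIII]{Ray}. So the system has a solution in a
ring
\begin{equation}\label{eq_etale}
S_1=(S[z]/(F))[1/G],
\end{equation}
where $F,G\in S[z]$, $F$ is monic, $\partial F/\partial z$ is
invertible in $S_1$, and $S_1$ has a prime ideal lying over $\fq$.

\begin{lemma}\label{lem_generic}
For each prime ideal $\fq\subset S$ there are a submodule
$K_\fq\subset N$ and a nonempty Zariski open subset $U_\fq$ of
$Z(\fq)$ such that
\begin{enumerate}
\item $N/K_\fq$ embeds, as an $R$-module, in $L_\fq[\tau]$ for some
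finitely generated $S$-module $L_\fq$;
\item $K_\fq(\zeta)\subset\Lambda(\zeta)$ for all $\zeta\in U_\fq$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Step 1: Definition of $K_\fq$.} Let $O$ be the completion of
$S_\fq$, with maximal ideal $\fn=\fq O$. Put $P:=N\otimes_SO$, a
finitely generated $O[\tau]$-module. Let $\Gamma_j\subset P/\fn^jP$
consist of the elements annihilated by some monic polynomial in
$O[\tau]$. This is a finitely generated submodule, so it is
annihilated by a single monic polynomial, as well as by $\fn^j$. Hence
it has finite length over $O$. The inverse system $(\Gamma_j)$
therefore satisfies the Mittag-Leffler condition, and there is an
$l\ge1$ such that
\begin{equation}\label{eq_ML}
\Gamma_l\ \text{ and }\ \varprojlim\Gamma_j\
\text{ have the same image in }P/\fn P.
\end{equation}
The ideal $\fq R$ is prime, and we define
$$
K_\fq:=\{\mu\in N: f\mu\in\fq^lN\text{ for some }f\in R\setminus\fq R\}.
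$$

\smallskip\noindent
{\bf Step 2: Proof of (1).} Let $s_1,\dots,s_r$ be a regular system of
parameters of $S_\fq$. It is also one for $R_{\fq R}$. The ring
$R_0:=R_{\fq R}/(s_1^l,\dots,s_r^l)$ is an Artinian complete
intersection. It is therefore self-injective, and every finitely
generated $R_0$-module embeds in a free one of finite rank. Thus
$$
N/K_\fq\hookrightarrow(N/\fq^lN)_{\fq R}\hookrightarrow R_0^{\,a}
$$
for some $a$. The ideal $I:=S\cap(s_1^l,\dots,s_r^l)S_\fq$ is
$\fq$-primary, so $IR$ is $\fq R$-primary. Hence $R/IR=(S/I)[\tau]$
embeds in its localization at $\fq R$, which is $R_0$. After
multiplying the embedding of $N/K_\fq$ by a common denominator, which
is a unit of $R_0$, its image lies in $(S/I)^a[\tau]$.

\smallskip\noindent
{\bf Step 3: Lifting over $O$.} Let $\mu\in K_\fq$. We claim that
$\mu$ is congruent modulo $\fn P$ to an element of $P$ that is
annihilated by a monic polynomial.

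Take $f\notin\fq R$ with $f\mu\in\fq^lN$. Write $f=uh_0+f_1$, where
$u$ is a unit of $O$, $h_0\in O[\tau]$ is monic, and
$f_1\in\fn O[\tau]$. Then $h_0^l\in fO[\tau]+\fn^lO[\tau]$, so the
class of $\mu$ in $P/\fn^lP$ belongs to $\Gamma_l$. Let $\widehat R$
and $\widehat P$ be the $\fn$-adic completions of $O[\tau]$ and $P$.
The ring $\widehat R$ is Noetherian, and $\widehat P$ is a finitely
generated $\widehat R$-module. By \eqref{eq_ML}, there is a
$\widehat\mu\in\varprojlim\Gamma_j\subset\widehat P$ with
$\widehat\mu\equiv\mu$ modulo $\fn\widehat P$.

The ideal $\fp:=\fn\widehat R$ is prime and contains no monic
polynomial, because $\widehat R/\fp=(O/\fn)[\tau]$. For each $j$, some
monic polynomial multiplies $\widehat\mu$ into $\fp^j\widehat P$. By
Krull's intersection theorem, $\widehat\mu$ vanishes in
$\widehat P_\fp$. So its annihilator $\fa\subset\widehat R$ is not
contained in $\fp$. It follows that $\widehat R/(\fa+\fp)$ has finite
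dimension over $O/\fn$. Since $O$ is complete and $\widehat R/\fa$ is
$\fn$-adically separated, $\widehat R/\fa$ is a finitely generated
$O$-module \cite[Theorem~8.4]{Mat}. Hence $\fa$ contains a monic
$h\in O[\tau]$. Completion is exact, so the kernel of $h$ on
$\widehat P$ is the completion of its kernel on $P$. Thus
$\widehat\mu$ is congruent modulo $\fn\widehat P$ to an element of the
latter kernel. As $\widehat P/\fn\widehat P=P/\fn P$, the claim
follows.

\smallskip\noindent
{\bf Step 4: Proof of (2).} Let $\bp\in R^{1\times n}$ represent
$\mu\in K_\fq$, and let $q_1,\dots,q_s$ generate $\fq$. By Step~3,
\begin{equation}\label{eq_lift}
h\cdot(\bp+q_1\br_1+\dots+q_s\br_s)=\mathbf{b}M
\end{equation}
for a monic $h\in O[\tau]$ and rows $\br_i,\mathbf{b}$ over $O[\tau]$.
With the degrees in $\tau$ fixed, this is a finite system of
polynomial equations over $S$ for the coefficients of
$h,\br_i,\mathbf{b}$. So \eqref{eq_lift} can be solved, with $h$
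monic, over a ring $S_1$ as in \eqref{eq_etale}.

The map $\operatorname{Spec}S_1\to\operatorname{Spec}S$ is \'etale,
hence open, and its image contains $\fq$. So for all $\zeta$ in a
nonempty Zariski open subset of $Z(\fq)$, the polynomial
$F(\zeta,\cdot)$ has a root $z_0$ with $G(\zeta,z_0)\ne0$. This root
is simple. Multiplying the two factors on the left of \eqref{eq_lift}
by a high power $G^b$, and $\mathbf{b}$ by $G^{2b}$, we obtain
$H,X,Y$ over $R[z]$ with $HX\equiv YM$ modulo $F$. The leading
coefficient of $H$ is $G^b$. Since all $q_i(\zeta)=0$, we have
$X(\zeta,z_0,\tau)=G(\zeta,z_0)^b\,\bp(\zeta,\tau)$. Dividing $X$ and
$Y$ by the constant $G(\zeta,z_0)^b$, we see that the class of $\mu$
in $N/\fm_\zeta N$ is liftable.

Apply this to each of finitely many generators of $K_\fq$, and let
$U_\fq$ be the intersection of the resulting open sets. It is nonempty
because $Z(\fq)$ is irreducible.
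\end{proof}

We also need Huneke's uniform Artin--Rees theorem
\cite[Theorem~4.12]{Hun}, in this form: if $V\subset V'$ are finitely
generated $R$-modules, then there is a $k\ge1$ such that
$I^kV'\cap V\subset IV$ for every ideal $I\subset R$.

\begin{proposition}\label{prop_K}
There is a submodule $K\subset N$ such that
\begin{enumerate}
\item[(a)] $N/K$ embeds in $L[\tau]$ for some finitely generated
$S$-module $L$;
\item[(b)] $K(\zeta)\subset\Lambda(\zeta)$ for all $\zeta\in\mC^d$.
\end{enumerate}
For any such $K$ there is a $k\ge1$ such that
\begin{equation}\label{eq_stable}
K(\zeta)=\Lambda(\zeta)=E_j(\zeta)
\quad\text{for all }\zeta\in\mC^d\text{ and }j\ge k.
\end{equation}
\end{proposition}

\begin{proof}
By Noetherian induction, every Zariski closed subset of $\mC^d$ is
covered by finitely many of the sets $U_\fq$. Take such a cover of
$\mC^d$, and let $K$ be the intersection of the corresponding
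$K_\fq$. Then (b) holds, and (a) holds with $L=\bigoplus L_\fq$.

Now let $K$ satisfy (a) and (b), and take $k$ from Huneke's theorem
for $N/K\subset L[\tau]$. Suppose that $\mu\in N$ and
$p\mu\in\fm_\zeta^kN$ for a nonzero $p\in\mC[\tau]$. The module
$(L/\fm_\zeta^kL)[\tau]$ is free over $\mC[\tau]$. So the class of
$\mu$ in $N/K$ lies in
$$
\fm_\zeta^kL[\tau]\cap(N/K)\subset\fm_\zeta(N/K),
$$
that is, $\mu\in K+\fm_\zeta N$. Thus $E_k(\zeta)\subset K(\zeta)$.
With (b) and Lemma~\ref{lem_taylor} we get, for $j\ge k$,
\[
K(\zeta)\subset\Lambda(\zeta)\subset E_j(\zeta)\subset
E_k(\zeta)\subset K(\zeta).\qedhere
\]
\end{proof}

The uniformity in \eqref{eq_stable} is of the same kind as the uniform
Chevalley estimates of \cite{BieMil}. From now on we fix $K$ as in
Proposition~\ref{prop_K}, and \emph{we let $Q$ be any matrix over $R$
whose rows represent generators of $K$}.

\subsection{Two lemmas}

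The family $X(\xi,z(\xi),\tau)$ in Definition~\ref{def_lift} exists
only near $\zeta$, so it does not act on functions of exponential
growth. The first lemma replaces it by a sequence of polynomial rows.

\begin{lemma}\label{lem_trace}
Let $e\in N/\fm_\zeta N$ be liftable. Then there are a row
$\bp\in\mC[\tau]^{1\times n}$ representing $e$, constants $a,b,B>0$,
and rows $\bp_\nu,\bq_\nu\in R^{1\times n}$ of degree at most $b$ in
$\tau$, such that for all integers $\nu\ge1$,
\begin{enumerate}
\item $\bp_\nu(\zeta,\tau)=\bp(\tau)$ and
$\tau^\nu\bp_\nu-\bq_\nu\in\langle M\rangle$;
\item for all $\xi\in\mC^d$, the coefficients of $\bp_\nu(\xi,\cdot)$
have norm at most $Be^{a\nu|\xi-\zeta|^2}$, and those of
$\bq_\nu(\xi,\cdot)$ have norm at most $B^\nu e^{a\nu|\xi-\zeta|^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $F,z_0,H,X,Y$ as in Definition~\ref{def_lift}, and put
$\bp:=X(\zeta,z_0,\tau)$. Let $r$ and $g\in S[z]$ denote the degree
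and the leading coefficient of $H$ in $\tau$. We may multiply $H$ and
$Y$ by a common factor. Multiplying by $\tau$, we arrange that
$r\ge1$. Next multiply by $\prod(z-z')$, where $z'$ runs over the
roots of $F(\zeta,\cdot)$ other than $z_0$. Then multiply by the first
order Taylor polynomial at $\zeta$ of $1/g(\xi,z(\xi))$, with the
current $g$. After these changes,
$$
g(\zeta,z')=0\ \text{ for all such }z',\qquad
g(\xi,z(\xi))=1+O(|\xi-\zeta|^2).
$$
Since $F$ is monic, $|z|$ is bounded by a polynomial in $|\xi|$ on
$\Sigma:=\{F=0\}\subset\mC^{d+1}$. So every element of $S[z]$ is
$O(e^{|\xi-\zeta|^2})$ on $\Sigma$. Moreover, for some $a_0>0$,
\begin{equation}\label{eq_g}
|g(\xi,z)|\le e^{a_0|\xi-\zeta|^2}\quad\text{on }\Sigma.
\end{equation}
Indeed, for $\xi$ near $\zeta$ this holds at $z=z(\xi)$ by the
expansion above, and $|g|\le1$ at the other roots by continuity. For
the remaining $\xi$ it suffices to increase $a_0$.

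Define $c_\nu\in R[z]$, of degree less than $r$ in $\tau$, by $c_0=1$
and
$$
c_{\nu+1}=g\tau c_\nu-c_\nu^*H,
$$
where $c_\nu^*$ is the coefficient of $\tau^{r-1}$ in $c_\nu$. Then
$(g\tau)^\nu-c_\nu=u_\nu H$ with $u_\nu\in R[z]$. The coefficients of
$c_{\nu+1}$ are obtained from those of $c_\nu$ by a fixed matrix over
$S[z]$. So on $\Sigma$ the coefficients of $c_\nu$ are bounded by
$(Ce^{|\xi-\zeta|^2})^\nu$ for a constant $C$.

For $f\in R[z]$, let $(\Tr f)(\xi,\tau)$ be the sum of
$f(\xi,z,\tau)$ over the roots $z$ of $F(\xi,\cdot)$, counted with
multiplicity. As $F$ is monic, $\Tr f\in R$. Set
$$
\bp_\nu:=\Tr(g^\nu X),\qquad\bq_\nu:=\Tr(c_\nu X).
$$
Their degrees in $\tau$ are bounded. At $\xi=\zeta$ only $z_0$
contributes to $\bp_\nu$, and $g(\zeta,z_0)=1$. Also
$\tau^\nu\bp_\nu-\bq_\nu=\Tr(u_\nu HX)=\Tr(u_\nu Y)M$. This proves
(1), and (2) follows from \eqref{eq_g} and the bound for $c_\nu$.
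\end{proof}

The second lemma adds a growth bound to Malgrange's theorem \cite{Mal}
that the space $\calS'(\mR^{d+1})$ of tempered distributions is an
injective $R$-module.

\begin{lemma}\label{lem_extension}
Let $V\subset V'$ be finitely generated $S$-modules. There is an
integer $\kappa\ge0$ with the following property. Let
$f:V\to\calD'(\mR^{d+1})$ be $S$-linear, and suppose that each of its
values is a finite sum of derivatives of bounded functions. Then $f$
has an $S$-linear extension to $V'$ whose values have growth of order
$\kappa$.

If the values of $f$ are smooth, and bounded together with each
derivative, then the values of the extension can be chosen smooth,
with each derivative $O((1+|\bx|+|t|)^\kappa)$.
\end{lemma}

\begin{proof}
Fix finite generating sets of $V$ and $V'$. Let $\calX$ be the Banach
space of $S$-linear maps $V\to\calS'(\mR^{d+1})$ that send the
generators to bounded uniformly continuous functions, with the
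supremum norm of those functions. For an integer $s\ge1$, let
$\calX_s$ consist of the $f\in\calX$ having an extension to $V'$ whose
values $u$ on the generators satisfy
$$
|\langle u,\varphi\rangle|\le s\max_{|\alpha|\le s}\,
\sup\,(1+|\bx|+|t|)^s|\partial^\alpha\varphi|
\qquad(\varphi\in\calS(\mR^{d+1})).
$$
The sets $\calX_s$ are convex and symmetric, and they are closed by
weak-$*$ compactness. Since $R$ is free over $S$, the injective
$R$-module $\calS'(\mR^{d+1})$ is also injective over $S$. So the
$\calX_s$ cover $\calX$. By Baire's theorem, some $\calX_\kappa$ is a
neighbourhood of $0$. Hence every $f\in\calX$ has an extension
satisfying the displayed estimate for $s=\kappa$, up to a constant
factor. Its values have growth of order $\kappa$.

For $f$ as in the statement, $(1-\Delta)^{-j}f\in\calX$ for large $j$,
where $\Delta$ is the Laplacian in $(\bx,t)$. Extend this map and then
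apply $(1-\Delta)^j$.

In the smooth case, $f$ is a smooth vector for the continuous action
of $\mR^{d+1}$ on $\calX$ by translations. By the Dixmier--Malliavin
theorem \cite{DixMal}, such a vector is a finite sum
$\sum\Phi_i*f_i$ with $\Phi_i\in\calD(\mR^{d+1})$ and $f_i\in\calX$.
Extend each $f_i$ as above, convolve with $\Phi_i$, and add.
\end{proof}

\subsection{The implications}

\begin{proof}[Proof of Theorem~\ref{thm_pairs}]
We prove (1)$\Rightarrow$(4)$\Rightarrow$(3)$\Rightarrow$(2)$\Rightarrow$(1).
Throughout, $w_0:=w_2-w_1$.

\medskip\noindent
{\bf (1) $\Rightarrow$ (4):} Let $\Phi\in\calD(\mR^d\times(0,1))$ and
$u_0:=w_0*\Phi$. As $\Phi$ is arbitrary, it suffices to show that
$Q(\partial)u_0=0$. The function $u_0$ is a difference of two smooth
periodic solutions, so
$$
u_0(\bx,t)=\sum_{\zeta\in\Omega}e^{\zeta\cdot\bx}\Theta_\zeta(t),
\qquad\Omega:=2\pi i\,(A_1^{-1}\mZ^d\cup A_2^{-1}\mZ^d).
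$$
The series converges absolutely together with all its derivatives, and
$M(\zeta,d/dt)\Theta_\zeta=0$. Fix $\zeta\in\Omega$ and a liftable
$e\in N/\fm_\zeta N$, and use the notation of Lemma~\ref{lem_trace}.
We will prove that
\begin{equation}\label{eq_goal}
\bp(d/dt)\Theta_\zeta=0.
\end{equation}
By Proposition~\ref{prop_K}(b), each row of $Q(\zeta,\tau)$ is a
$\mC[\tau]$-linear combination of such rows $\bp$ and of rows of
$M(\zeta,\tau)$. So \eqref{eq_goal} implies $Q(\partial)u_0=0$.

The argument is a localized form of the classical uniqueness proofs
for the Cauchy problem by duality; compare \cite{GelShi}. We test
against the modulated Gaussians
$$
\gamma_\nu(\bx):=(2\pi)^{-d}\int_{\mR^d}
e^{-(a+1)\nu\,\eta\cdot\eta}\,e^{-(\zeta+i\eta)\cdot\bx}\,d\eta .
$$
Suppose that $p\in S$ satisfies
$|p(\xi)|\le\beta e^{a\nu|\xi-\zeta|^2}$ on $\mC^d$, and put
$\lambda:=2a+1$. Applying $p(-\partial_\bx)$ to $\gamma_\nu$ inserts
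the factor $p(\zeta+i\eta)$ in the integral. Move the integration to
$\mR^d+i\sigma$, where $\sigma\in\mR^d$. Since $\zeta$ is purely
imaginary, we obtain
$$
|p(-\partial_\bx)\gamma_\nu(\bx)|\le
\beta(4\pi\nu)^{-d/2}e^{\lambda\nu|\sigma|^2+\sigma\cdot\bx}.
$$
For $\sigma=-\bx/(2\lambda\nu)$, the exponent equals
$-|\bx|^2/(4\lambda\nu)$. Using
$c|\bx|\le|\bx|^2/(8\lambda\nu)+2\lambda c^2\nu$, we conclude that
\begin{equation}\label{eq_kernel}
\int_{\mR^d}|p(-\partial_\bx)\gamma_\nu(\bx)|\,e^{c|\bx|}\,d\bx\le
\beta(2\lambda)^{d/2}e^{2\lambda c^2\nu}\qquad(c\ge0).
\end{equation}

Fix $t_0>T+1$ and $\epsilon>0$. Let $w$ be an $\epsilon$-transient of
exponential growth, and put $u:=(w-w_1)*\Phi$. Then $u$ is a smooth
solution of \eqref{eq_system} that vanishes for $t\le0$. For some $c$,
each derivative of $u$ is $O(e^{c|\bx|})$ locally uniformly in $t$.
Define
$$
f_\nu(t):=\int_{\mR^d}\gamma_\nu(\bx)\,
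(\bp_\nu(\partial)u)(\bx,t)\,d\bx .
$$
This function is smooth and vanishes for $t\le0$. By
Lemma~\ref{lem_trace}(1),
$$
f_\nu^{(\nu)}(t)=\int_{\mR^d}\gamma_\nu(\bx)\,
(\bq_\nu(\partial)u)(\bx,t)\,d\bx .
$$
Integrate by parts in $\bx$. Only the derivatives $\partial_t^ju$ with
$j\le b$ remain. So Lemma~\ref{lem_trace}(2) and \eqref{eq_kernel}
give $|f_\nu^{(\nu)}|\le C^\nu$ on $[0,t_0]$, where $C$ depends on $w$
but not on $\nu$. By Taylor's formula,
\begin{equation}\label{eq_zero}
|f_\nu(t_0)|\le\frac{(Ct_0)^\nu}{\nu!}\longrightarrow0
\qquad(\nu\to\infty).
\end{equation}

On the other hand, for $t>T+1$ we have
$|\partial_t^j(u-u_0)|\le\epsilon\|\partial_t^j\Phi\|_{L^1}$. Integrate
by parts again, and apply \eqref{eq_kernel} with $c=0$ and $\beta=B$.
It follows that $u-u_0$ contributes at most $C_1\epsilon$ to
$|f_\nu(t_0)|$, where $C_1$ is independent of $\nu$, $\epsilon$ and
$w$. The contribution of $u_0$ to $f_\nu(t_0)$ is
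$$
\sum_{\zeta'\in\Omega}e^{-(a+1)\nu|\zeta'-\zeta|^2}
\big(\bp_\nu(\zeta',d/dt)\Theta_{\zeta'}\big)(t_0).
$$
The term with index $\zeta'$ is bounded by
$Be^{-\nu|\zeta'-\zeta|^2}\sum_{j\le b}|\Theta_{\zeta'}^{(j)}(t_0)|$,
and the term with index $\zeta$ equals $(\bp(d/dt)\Theta_\zeta)(t_0)$.
By dominated convergence and \eqref{eq_zero},
$$
|(\bp(d/dt)\Theta_\zeta)(t_0)|\le C_1\epsilon .
$$
Since $\epsilon$ and $t_0$ were arbitrary, $\bp(d/dt)\Theta_\zeta$
vanishes on $(T+1,\infty)$. By Lemma~\ref{lem_taylor}, $e$ is a
torsion element, so this function solves a nontrivial scalar
differential equation with constant coefficients. Hence it vanishes on
$\mR$. This proves \eqref{eq_goal}, and with it (1)$\Rightarrow$(4).

\medskip\noindent
{\bf (4) $\Rightarrow$ (3):} Regard $N':=N/K$ as a submodule of
$L[\tau]$, and let $e_1,\dots,e_n\in N'$ be the classes of the unit
rows. Choose $r\ge1$ such that
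$$
V':=L\oplus L\tau\oplus\dots\oplus L\tau^r
$$
contains $\tau^je_i$ for all $i$ and all $j$ up to the degree of $M$
in $\tau$ (taken as $0$ if $M=0$). Put $V:=N'\cap V'$, and take
$\kappa$ from Lemma~\ref{lem_extension}. These choices involve only
$M$.

Since $M(\partial)w_0=0$ and $Q(\partial)w_0=0$, the formula
$\omega([\bp]):=\bp(\partial)w_0$ defines an $R$-linear map
$\omega:N'\to\calD'(\mR^{d+1})$. Let $\chi\in\calD(\mR)$ equal $1$ on
$J:=(-1,T+1)$. The map $\chi(t)\omega|_V$ is $S$-linear. Each of its
values is a difference of two spatially periodic distributions with
bounded support in time, and hence is a finite sum of derivatives of
bounded functions. Let $\ell:V'\to\calD'(\mR^{d+1})$ be the extension
given by Lemma~\ref{lem_extension}, and write
$\ell_j(y):=\ell(y\tau^j)$ for $y\in L$ and $0\le j\le r$.

Take $\theta\in C^\infty(\mR)$ with $\theta(t)=0$ for $t\le T/3$ and
$\theta(t)=1$ for $t\ge2T/3$. Define $S$-linear maps on $L$ by
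$$
\widetilde\ell_0:=\theta\ell_0,\qquad
\widetilde\ell_{j+1}:=\partial_t\widetilde\ell_j
+\theta\,(\ell_{j+1}-\partial_t\ell_j)\quad(0\le j<r),
$$
and put $\widetilde\ell(\sum y_j\tau^j):=\sum\widetilde\ell_j(y_j)$.
The values of $\widetilde\ell$ have growth of order $\kappa$. By
induction on $j$, we have $\widetilde\ell=0$ for $t<T/3$ and
$\widetilde\ell=\ell$ for $t>2T/3$. If $\mu\in V'$ has degree less
than $r$, then
$$
\widetilde\ell(\tau\mu)-\partial_t\widetilde\ell(\mu)
=\theta\,\big(\ell(\tau\mu)-\partial_t\ell(\mu)\big).
$$
If in addition $\mu\in N'$, then $\mu,\tau\mu\in V$, and the right
hand side vanishes on $\mR^d\times J$ because $\omega$ is $R$-linear.

Let $\widetilde w$ have the components $\widetilde\ell(e_i)$. On
$\mR^d\times J$ we obtain
$\partial_t^j\widetilde\ell(e_i)=\widetilde\ell(\tau^je_i)$ for all
$j$ up to the degree of $M$ in $\tau$. So for each row $\bp$ of $M$,
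$$
\bp(\partial)\widetilde w=\widetilde\ell([\bp])=0
\quad\text{on }\mR^d\times J.
$$
Moreover, $\widetilde w=0$ for $t<T/3$ and $\widetilde w=w_0$ for
$2T/3<t<T+1$. Hence the distributions $w_1$ on $t<0$,
$w_1+\widetilde w$ on $t\in J$, and $w_2$ on $t>T$ agree where their
domains overlap. Together they form a transient with growth of order
$\kappa$. If $w_1,w_2$ are smooth, then the second part of
Lemma~\ref{lem_extension} gives the last assertion of the theorem.

\medskip\noindent
{\bf (3) $\Rightarrow$ (2) $\Rightarrow$ (1):} Growth of order
$\kappa$ implies exponential growth, and a transient is an
$\epsilon$-transient for every $\epsilon>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm_behaviour}}

\begin{proof}[Proof of Theorem~\ref{thm_behaviour}]
Take $k$ from Proposition~\ref{prop_K}.

\medskip\noindent
{\bf (1) $\Leftrightarrow$ (2):} By Theorem~\ref{thm_pairs}, each of
these holds if and only if $Q(\partial)$ vanishes on $\fB_\mA(M)$.

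\medskip\noindent
{\bf (2) $\Leftrightarrow$ (3):} For $\zeta\in2\pi iA^{-1}\mZ^d$, the
distribution $e^{\zeta\cdot\bx}\otimes\Theta$ lies in $\fB_\mA(M)$
exactly when $M(\zeta,d/dt)\Theta=0$. Every element of $\fB_\mA(M)$ is
the sum of a Fourier series of such terms. So $Q(\partial)$ vanishes
on $\fB_\mA(M)$ if and only if, for each of these $\zeta$, the
operator $Q(\zeta,d/dt)$ annihilates all solutions of
$M(\zeta,d/dt)\Theta=0$. By the Smith form, this means that the rows
of $Q(\zeta,\tau)$ lie in $\langle M(\zeta,\tau)\rangle$, that is,
$K(\zeta)=0$. Now use \eqref{eq_stable}.

\medskip\noindent
{\bf (3) $\Leftrightarrow$ (4):} The modules $E_j(\zeta)$ decrease
with $j$, and by \eqref{eq_stable} they are constant for $j\ge k$.
\end{proof}

\section{Examples}

The first two examples concern the two ends of the range of growth in
Theorem~\ref{thm_pairs}. The Liouville number below is the one used in
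\cite[Example~1.1]{SasWag}.

\begin{example}[Small divisors force growth]\label{ex_liouville}
Let $d=2$, $A=I$, $\beta:=\sum_{j\ge1}2^{-j!}$, and let $r\ge1$ be an
integer. Consider the equation
$$
\partial_ty=D^ru,\qquad D:=2\partial_{x_1}-\beta\partial_{x_2}-2\pi i,
$$
for $w=(y,u)$. The operator $D$ multiplies $e^{2\pi i\bv\cdot\bx}$ by
$2\pi i\,b(\bv)$, where $b(\bv):=2v_1-\beta v_2-1$. As $\beta$ is
irrational, $b$ has no zero in $\mZ^2$. So $M(2\pi i\bv,\tau)$ has
rank $1$ for all $\bv\in\mZ^2$ and $\tau\in\mC$, and the statements of
Theorem~\ref{thm_behaviour} hold.

Put $q_j:=2^{j!}$, and let $p_j$ be the odd integer
$q_j\sum_{l\le j}2^{-l!}$. For $\bv_j:=((p_j+1)/2,q_j)$, the number
$b_j:=b(\bv_j)$ satisfies $0<|b_j|\le2q_j^{-j}$. The function
$$
f(\bx):=\sum_{j\ge1}q_j^{-\sqrt j}\,e^{2\pi i\bv_j\cdot\bx}
$$
is smooth and periodic, and $(f,0)$ is a trajectory. We claim that for
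$0\le s<r$ there is no transient with growth of order $s$ from $0$ to
$(f,0)$, in any time $T$. In particular, there is no periodic one.

Suppose that $(y,u)$ is such a transient. Pair the equation with a
test function of $t$ that equals $1$ near $[0,T]$. This gives
$D^rU=f$, where $U\in\calD'(\mR^2)$ has growth of order $s$. Choose
$\varphi\in\calD(\mR^2)$ whose integer translates sum to $1$, and put
$U_j:=U*(\varphi e^{2\pi i\bv_j\cdot\bx})$. Then
$$
D^rU_j=q_j^{-\sqrt j}e^{2\pi i\bv_j\cdot\bx},\qquad
|U_j(\bx)|\le Cq_j^C(1+|\bx|)^s,
$$
where $C$ is independent of $j$ by the Banach--Steinhaus theorem. The
function $\sigma\mapsto e^{-2\pi i\sigma}U_j(2\sigma,-\beta\sigma)$
has $r$th derivative $q_j^{-\sqrt j}e^{2\pi ib_j\sigma}$. Its $r$th
difference at $0$ with step $1/(2|b_j|)$ therefore has modulus
$q_j^{-\sqrt j}(\pi|b_j|)^{-r}$. By the bound on $U_j$, this
difference is also $O(q_j^C|b_j|^{-s})$. Hence
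$q_j^{-\sqrt j}=O(q_j^{C-j(r-s)})$, which is false. Thus $\kappa\ge r$
for this system.
\end{example}

\begin{example}[Faster growth changes the answer]\label{ex_tychonoff}
Let $d=1$ and $M=\tau-\xi^r$ with $r\ge3$. Then $\tau^j$ annihilates
$N/\fm_0^jN$, so $E_j(0)=\mC[\tau]/(\tau)$ for all $j$. By
\eqref{eq_stable}, $Q(0,0)\ne0$. So no transient of exponential growth
joins the constant trajectories $0$ and $1$.

Now take a smooth $\theta$ with $\theta=0$ for $t\le0$, $\theta=1$ for
$t\ge T$, and $|\theta^{(j)}|\le C^{j+1}(j!)^2$. Tychonoff's series
\cite{Tyc}
$$
w(x,t)=\sum_{j\ge0}\theta^{(j)}(t)\frac{x^{rj}}{(rj)!}
$$
is a transient from $0$ to $1$. Since $(rj)!\ge(j!)^r$, it is
$O(\exp(C'|x|^{r/(r-2)}))$. Given $p>1$, this is $O(e^{|x|^p})$ if $r$
is large.
\end{example}

The remaining examples illustrate the algebraic condition.

\begin{example}[The continuity equation]\label{ex_continuity}
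Let $M=[\tau\ \ \xi_1\ \cdots\ \xi_d]$, and let $e_0,\dots,e_d\in N$
be the classes of the unit rows. We have $E_1(\zeta)=0$ for
$\zeta\ne0$, while $E_1(0)$ is the line spanned by the class of $e_0$.
Map $N$ to $R$ by $e_0\mapsto\xi_1$, $e_1\mapsto-\tau$, and
$e_i\mapsto0$ for $i\ge2$. An element that is torsion modulo
$\fm_0^2N$ is sent into $\fm_0^2R$. But every element of
$e_0+\fm_0N$ is sent into $\xi_1+\fm_0^2R+\tau R$. Hence $E_2(0)=0$.
So the statements of Theorem~\ref{thm_behaviour} hold for every $\mA$,
in agreement with \eqref{eq_continuity}.
\end{example}

\begin{example}[State space systems]
Consider $\partial_ty=A_0(\partial_\bx)y+B_0(\partial_\bx)u$, where
$A_0,B_0$ are matrices over $S$ and $y$ has $l$ components. Let the
rows of $Z_0$ generate the $S$-module
$$
\{\br\in S^{1\times l}:
\br\,[B_0\ \ A_0B_0\ \cdots\ A_0^{l-1}B_0]=0\}.
$$
Then one may take $Q=[Z_0\ \ 0]$.

To see this, note that each element of $N$ is the class of a row
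$[\br\ \ \mathbf{c}]$ with $\br$ independent of $\tau$. It lies in the
$R$-torsion submodule $K$ of $N$ if and only if
$\br(\tau I-A_0)^{-1}B_0+\mathbf{c}=0$. Expanding in powers of
$1/\tau$, we see that this means $\mathbf{c}=0$ and $\br A_0^jB_0=0$
for all $j$. So by the Cayley--Hamilton theorem, the rows of
$[Z_0\ \ 0]$ generate $K$. On $K$, multiplication by $\tau$ replaces
$\br$ by $\br A_0$. Hence the monic polynomial $\det(\tau I-A_0)$
annihilates $K$, which gives Proposition~\ref{prop_K}(b) with $F=z$.
Finally, $N/K$ is torsion free and so embeds in a free $R$-module,
which gives (a).
\end{example}

\begin{example}[Algebraic functions are needed]\label{ex_branch}
Let $d=2$ and
$$
M=\begin{bmatrix}\tau&\xi_2\\ \xi_2&\xi_1\tau+\xi_2\end{bmatrix}.
$$
On the zero set of $F=z^2-z-\xi_1$ we have
$$
(z\tau-\xi_2)\,[z\ \ -\xi_1]=[z^2\ \ -z]\,M .
$$
Taking $\zeta=0$ and $z_0=1$, we see that the class of $[1\ \ 0]$ is
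liftable. By \eqref{eq_stable} and Theorem~\ref{thm_pairs}, no
transient of exponential growth joins $0$ to the constant trajectory
$(1,0)$.

No autonomous quantity with polynomial coefficients detects this
obstruction. Precisely, suppose that $H\bp=YM$ over $R$, with
$H(0,\tau)$ not the zero polynomial. Then $H\bp\adj M=(\det M)Y$. The
polynomial $\det M=\xi_1\tau^2+\xi_2(\tau-\xi_2)$ is irreducible and
vanishes at $\xi=0$, so it does not divide $H$. It therefore divides
$\bp\adj M$, and so $\bp\in\langle M\rangle$.
\end{example}

\end{document}
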